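# A DIRECT PROOF OF CALMNESS FROM BELOW OF THE OPTIMAL VALUE FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a parametric semi-infinite program in $\mathbb{R}^n$ whose data are jointly continuous, and quasiconvex in the decision variable. Klatte proved that its optimal value function is calm from below if the reference problem has a nonempty bounded solution set, the objective is Lipschitz near that set, and the feasible set mapping is calm on it. We give a short, self-contained proof under the same hypotheses. The inequalities are relaxed just enough for one fixed reference solution to satisfy them, and the intermediate value theorem then confines all relevant points to a neighborhood of the solution set. The proof also yields an explicit calmness constant, which cannot be improved in general.

**Keywords.** Calmness from below; Optimal value function; Parametric semi-infinite programs; Quasiconvexity.

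**2020 Mathematics Subject Classification.** 49J53, 90C31, 90C34.

## 1. Introduction

Let $(T,d)$ be a metric space with a reference point $\bar t$, and let $I$ be any index set. We are concerned with the *parametric semi-infinite program*

$$
\begin{gathered}
P(t):\quad f(x,t)\to\min_x\quad\text{s.t. } x\in M(t):=\{x\in\mathbb{R}^n\mid g_i(x,t)\le 0,\ i\in I\},\\
\text{where } f,\ g_i:\mathbb{R}^n\times T\to\mathbb{R}\ (i\in I)\text{ are continuous.}
\end{gathered}
\tag{1.1}
$$

Its *optimal value function* and *argmin mapping* are

$$
\varphi(t):=\inf_{x\in M(t)}f(x,t),\qquad \Psi(t):=\{x\in M(t)\mid f(x,t)=\varphi(t)\},
$$

with $\inf\emptyset=+\infty$. As in [1], $\varphi$ is *calm from below at $\bar t$ with constant* $\rho>0$ if $\varphi(\bar t)$ is finite and

$$
\varphi(t)\ge\varphi(\bar t)-\rho\,d(t,\bar t)\quad\text{for all $t$ near $\bar t$.}
\tag{1.2}
$$

The main theorem of Klatte [2, Thm. 3.2] establishes (1.2) when the data are quasiconvex in $x$, the set $S=\Psi(\bar t)$ is nonempty and bounded, $f$ is Lipschitz near $S\times\{\bar t\}$, and $M$ is calm on $\{\bar t\}\times S$. The proof in [2], the only earlier one known to us, rests on two auxiliary results. One is the calmness from below of the value function restricted to a compact neighborhood of $S$ [2, Thm. 3.1(ii)]. The other is the lower semicontinuity of $\varphi$, quoted from [3, Thm. 4.3.4] and [4]. With their help, almost optimal points along a sequence of parameters violating (1.2) are shown to lie outside the neighborhood. These points are then moved along segments to its boundary, and a passage to the limit gives a contradiction.

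The purpose of this note is to replace that argument by the inspection of a single auxiliary multifunction. We need neither the lower semicontinuity theorem, nor the restricted value function, nor sequences of almost optimal points. The lower semicontinuity theorem is instead a by-product.

The ingredients have the following origins. The bounds $\max\{0,g_i(\bar x,t)\}$, $\bar x\in S$, occur as estimates at the end of Klatte's proof; here they define the auxiliary multifunction. Confining convex or connected sets by a boundary which they cannot cross is a classical device, cf. [5], [3, Sect. 4.3] and [1, Cor. 4.12]. The final Lipschitz estimate is also standard. It is the one used for restricted value functions in [2, Thm. 3.1(ii)], see also [6, Lemma 1] and [7, Prop. 1.4], and it is traced in [2] to [8, 9]. Our contribution is the combination, which applies this estimate directly to $\varphi$.

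Section 2 fixes the terminology, Section 3 contains the proof and two examples, and Section 4 concludes.

## 2. Terminology and Preliminaries

We fix a norm $\|\cdot\|$ on $\mathbb{R}^n$, with closed unit ball $B$ and point-to-set distance $\operatorname{dist}$. Closed balls in $T$ are written $B(t,\delta)$. Lipschitz constants of $f$ refer to the metric $\|x-x'\|+d(t,t')$ on $\mathbb{R}^n\times T$. A function on $\mathbb{R}^n$ is *quasiconvex* if all its sublevel sets are convex. For $\Gamma:T\rightrightarrows\mathbb{R}^n$ we put $\operatorname{gph}\Gamma:=\{(t,x)\mid x\in\Gamma(t)\}$.

For a nonempty set $S\subset M(\bar t)$, the mapping $M$ is *calm on $\{\bar t\}\times S$ with constant* $L>0$ if there are $\varepsilon,\delta>0$ such that

$$
M(t)\cap(S+\varepsilon B)\subset M(\bar t)+L\,d(t,\bar t)B\qquad\forall t\in B(\bar t,\delta).
\tag{2.1}
$$

This is the notion used in [2], where nonemptiness is likewise part of the definition. The inclusion (2.1) persists when $\varepsilon$ and $\delta$ are decreased.

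Besides the intermediate value theorem, our only tool is the following elementary fact.

**(F)** *If $X\subset\mathbb{R}^n$ is compact and $\{\bar t\}\times X$ is disjoint from a closed set $A\subset T\times\mathbb{R}^n$, then so is $B(\bar t,\delta)\times(X+\varepsilon B)$ for all sufficiently small $\varepsilon,\delta>0$.*

Indeed, in a metric space a compact set has positive distance from any closed set disjoint from it.

## 3. Calmness from Below of the Optimal Value Function

The following statement is [2, Thm. 3.2], supplemented by the value of the constant.

**Theorem 3.1.** *In the program (1.1), let $f(\cdot,t)$ and $g_i(\cdot,t)$, $i\in I$, be quasiconvex for every $t\in T$, and let $S=\Psi(\bar t)$ be nonempty and bounded. Assume that $f$ is Lipschitz with constant $K>0$ on an open set $V\supset S\times\{\bar t\}$, and that $M$ is calm on $\{\bar t\}\times S$ with constant $L>0$. Then $\varphi$ is calm from below at $\bar t$ with constant $K(L+1)$.*

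*Proof.* *Step 1: Localization.* Fix $\bar x\in S$ and define

$$
C(t):=\left\{x\in\mathbb{R}^n\ \middle|\
\begin{array}{l}
f(x,t)\le\max\{\varphi(\bar t),\,f(\bar x,t)\},\\[2pt]
g_i(x,t)\le\max\{0,\,g_i(\bar x,t)\}\quad\forall i\in I
\end{array}\right\}.
$$

Each $C(t)$ contains $\bar x$ and is convex, by quasiconvexity. The set $\operatorname{gph}C$ is closed, by continuity. At $t=\bar t$ the right-hand sides equal $\varphi(\bar t)$ and $0$, so $C(\bar t)=S$. In particular, $S$ is compact.

Let $\varepsilon>0$. The compact set $\{\bar t\}\times\{x\mid\operatorname{dist}(x,S)=\varepsilon\}$ is disjoint from $\operatorname{gph}C$. By (F), for $t$ near $\bar t$ the continuous function $\operatorname{dist}(\cdot,S)$ therefore omits the value $\varepsilon$ on the convex set $C(t)$. It vanishes at $\bar x\in C(t)$, so the intermediate value theorem gives

$$
C(t)\subset S+\varepsilon B\quad\text{for all $t$ near $\bar t$.}
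\tag{3.1}
$$

*Step 2: Estimate.* Using (F), choose $\varepsilon,\delta>0$ such that (2.1) holds and $(S+2\varepsilon B)\times B(\bar t,\delta)\subset V$. Decrease $\delta$ so that $L\delta\le\varepsilon$ and the inclusion (3.1) holds on $B(\bar t,\delta)$.

Let $t\in B(\bar t,\delta)$ and $x\in M(t)$. We claim that

$$
f(x,t)\ge\varphi(\bar t)-K(L+1)\,d(t,\bar t).
\tag{3.2}
$$

This is clear if $f(x,t)>\varphi(\bar t)$. Otherwise $x\in C(t)\subset S+\varepsilon B$, and (2.1) provides $y\in M(\bar t)$ with $\|x-y\|\le L\,d(t,\bar t)\le\varepsilon$. Both $(x,t)$ and $(y,\bar t)$ then lie in $V$, whence

$$
\varphi(\bar t)\le f(y,\bar t)\le f(x,t)+K\big(\|x-y\|+d(t,\bar t)\big)\le f(x,t)+K(L+1)\,d(t,\bar t).
$$

This proves (3.2). Taking the infimum over $x\in M(t)$, which is $+\infty$ if $M(t)=\emptyset$, completes the proof. □

**Remark 3.1.** Step 1 uses neither the Lipschitz property of $f$ nor the calmness of $M$. It yields the classical result [3, Thm. 4.3.4], [4] on which the proof in [2] depends: *if the data of (1.1) are quasiconvex in $x$ and $S=\Psi(\bar t)$ is nonempty and bounded, then $\varphi$ is lower semicontinuous at $\bar t$.*

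To see this, let $\eta>0$. By continuity and (F), we have $f>\varphi(\bar t)-\eta$ on $(S+\varepsilon B)\times B(\bar t,\delta)$ for some $\varepsilon,\delta>0$. For $t$ near $\bar t$, (3.1) shows that every $x\in M(t)$ outside $S+\varepsilon B$ satisfies $f(x,t)>\varphi(\bar t)$. Hence $\varphi(t)\ge\varphi(\bar t)-\eta$ for $t$ near $\bar t$. □

The proof uses quasiconvexity of the $g_i$ at positive levels. Our first example shows that convexity of the feasible sets alone would not be enough.

**Example 3.1.** (Convex feasible sets, constraint function not quasiconvex) Let $T=\mathbb{R}$, $\bar t=0$, and consider

$$
\min_{x\in\mathbb{R}}\ -x\quad\text{s.t.}\quad (x^2+t^2)(tx-1)^2\le0.
$$

Here $M(0)=S=\{0\}$ and $M(t)=\{1/t\}$ for $t\ne0$, so all feasible sets are convex. The mapping $M$ is calm on $\{0\}\times S$, because $M(t)\cap[-1,1]=\emptyset$ for $0<|t|<1$. Nevertheless, $\varphi(t)=-1/t\to-\infty$ as $t\downarrow0$. Step 1 fails because $C(t)$ is not convex: for $0<t\le 1/2$ it contains $0$ and $1/t$, but not $1/(2t)$. □

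The second example shows that the constant in Theorem 3.1 is the best possible in terms of $K$ and $L$.

**Example 3.2.** (Sharpness of the constant, parametric LP) Let $T=\mathbb{R}$, $\bar t=0$ and $K,L>0$, and consider

$$
\min_{x\in\mathbb{R}}\ K(x-t)\quad\text{s.t.}\quad -x-Lt\le0.
$$

Then $S=\{0\}$, the objective is Lipschitz with constant $K$, and $M(t)=[-Lt,\infty)$ satisfies (2.1) with constant $L$. Since $\varphi(t)=-K(L+1)t$, inequality (1.2) fails for every $\rho<K(L+1)$. □

## 4. Concluding Remarks

A lower estimate for $\varphi(t)$ only has to deal with feasible points whose objective value is at most $\varphi(\bar t)$. Under the hypotheses of Theorem 3.1, these points lie in a convex set $C(t)$ that contains a fixed reference solution, and so they stay close to $S$ for $t$ near $\bar t$. Quasiconvexity is needed only for this localization, while calmness of $M$ and the Lipschitz property of $f$ enter only in the final estimate. As a result, the constant $K(L+1)$, obtained in [2] for the restricted value function, is valid for $\varphi$ itself. It is an upper bound for the modulus of calmness from below; the exact modulus of an individual problem is not determined here.

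## References

[1] R.T. Rockafellar, R.J.-B. Wets, Variational Analysis, Springer, Berlin, 1998.

[2] D. Klatte, On calmness of the optimal value function, Appl. Set-Valued Anal. Optim. 5 (2023), 253–264.

[3] B. Bank, J. Guddat, D. Klatte, B. Kummer, K. Tammer, Non-Linear Parametric Optimization, Akademie-Verlag, Berlin, 1982.

[4] D. Klatte, Lower semicontinuity of the minimum in parametric convex programs, J. Optim. Theory Appl. 94 (1997), 511–517.

[5] W.W. Hogan, Point-to-set maps in mathematical programming, SIAM Rev. 15 (1973), 591–603.

[6] D. Klatte, B. Kummer, On calmness of the argmin mapping in parametric optimization problems, J. Optim. Theory Appl. 165 (2015), 708–719.

[7] A. Uderzo, On Lipschitz semicontinuity properties of variational systems with application to parametric optimization, arXiv:1305.3459, 2013.

[8] W. Alt, Lipschitzian perturbations in infinite dimensional optimization problems, In: A.V. Fiacco (ed.), Mathematical Programming with Data Perturbations, pp. 7–21, Marcel Dekker, New York, 1983.

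[9] D. Klatte, On the stability of local and global optimal solutions in parametric problems of nonlinear optimization. Part I: Basic results, Seminarbericht Nr. 75 der Sektion Mathematik, Humboldt-Universität Berlin, pp. 1–21, 1985.
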